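# HIRE: Online Recruitment of Data Providers for Isotropic Gaussian Fields in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a crowd-sensed data market, consumers arrive one at a time and ask for estimates of a spatial field at a stated accuracy. The vendor must recruit enough providers to answer them, and a reading, once paid for, can be reused. This is an online covering problem whose constraints are not submodular. We give a deterministic mechanism, HIRE, for every Gaussian field in fixed dimension $d$ whose kernel is a scale mixture of Gaussian kernels, including all Matérn kernels. It meets each variance requirement up to a factor $1+\eta$, and pays $O(\eta^{-3d-2}\log^{5d+4}\Lambda)$ times the offline optimum. Here $\Lambda$ bounds $1/\eta$, the number of providers, and the reciprocals of their relative separation, of the smallest eigenvalue of their covariance matrix, and of the requested variances. HIRE runs in polynomial time for the Gaussian kernel, and uses exhaustive search for general kernels. We also prove two lower bounds for randomized mechanisms. The ratio is $\Omega(\log\Lambda)$ for the exponential kernel on a line. For $m$ providers with an arbitrary Gaussian covariance it is $2^{\Omega(\sqrt{\log m})}$, even with polynomial condition number.

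**Index Terms**—Data Marketplace, Gaussian Process, Sensor Selection, Online Covering, Competitive Analysis.

## 1 Introduction

A vendor of sensed data earns its revenue from consumers and spends it on providers. Zheng, Peng, Wu, Tang and Chen [1] model this with a Gaussian process. Each arriving consumer names some locations and a bound on their average posterior variance. The vendor then recruits providers until the bound holds, and pays a basic reward for every reading it uses. Their mechanism, ARETE, learns prices online. Its recruitment rule, however, is analyzed for one query at a time, under the assumption that variance reduction is submodular. This leaves open the cost side of the market: *how much more must a vendor pay because it does not know the future queries?*

Three challenges stand in the way.

The first is that providers are complements. Take the kernel $e^{-|x-x'|^2/2}$. A noiseless provider at distance 2 from the query removes variance $e^{-4}$. Two nearly coincident providers on that ray also reveal a derivative, and together remove $5e^{-4}-o(1)$. Variance reduction is therefore not submodular, even for the kernel used in [1].

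The second is that recruitment is irrevocable. Many different teams may answer today's query at the same cost, while only one of them also answers tomorrow's. Solving each query optimally does not control the total cost.

The third is conditioning. The usual substitute for submodularity is the submodularity ratio [3], and its eigenvalue bounds deteriorate polynomially with the condition number. Accurate sensors placed close together make that number large.

In this paper, we overcome these challenges by using the geometry of the field. For each cube of a quadtree and each budget, we define a *package* of providers, independently of the queries. We show that packages can stand in for any competing team, in all the cubes around a query simultaneously. The online problem then reduces to choosing one budget per cube.

Our contributions are as follows.

- First, we prove this replacement property for every scale mixture of Gaussian kernels in fixed dimension (Theorem 1). Layouts, noise levels and rewards are arbitrary, subject to the precision bound $\Lambda$ of Section 2.
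- Second, under the same assumptions, we obtain a deterministic mechanism that is $O(\eta^{-3d-2}\log^{5d+4}\Lambda)$-competitive with accuracy slack $1+\eta$ (Theorem 2). The ratio does not depend on the kernel, the number of queries, or the number of locations in a query. To our knowledge, no polylogarithmic ratio was known for this problem.
- Third, we implement the mechanism in polynomial time for the Gaussian kernel (Theorem 3), and derive a profit guarantee for any given sequence of accepted prices (Theorem 4).
- Finally, we show that no constant ratio is possible for this class of kernels (Theorem 5), and that no polylogarithmic ratio is possible for arbitrary covariances (Theorem 6).

The upper bounds are asymptotic, and we have not optimized their exponents.

Section 2 states the model. Section 3 presents and analyzes HIRE, and Section 4 treats running time and profit. Section 5 proves the lower bounds. Section 6 reviews related work, and Section 7 concludes.

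## 2 Preliminaries

### 2.1 System Model

**Statistical Model:** After rescaling, the monitored region is $\Theta=[0,1)^d$. The field $X$ is a centered Gaussian process with kernel

$$K(x,x')=\int_{(0,\infty)} e^{-|x-x'|^2/(2\ell^2)}\,w(d\ell),\tag{1}$$

where $w$ is a probability measure. By Schoenberg's theorem [4], these are exactly the continuous isotropic correlation functions that are valid in every dimension and vanish at infinity. They include the Matérn kernels of every smoothness, the rational quadratic kernels, and the Gaussian kernel, for which $w$ is a point mass.

**Data Providers:** There is a known set $\mathbb A$ of $m$ providers. Provider $i$ is located at $a_i\in\Theta$ and holds the reading $x_i=X(a_i)+\sigma_i\xi_i$, where $\sigma_i\ge0$ and the $\xi_i$ are independent standard normal variables, independent of $X$. Recruiting it costs $c_i>0$, paid once. We write $c(S)=\sum_{i\in S}c_i$, $\Sigma$ for the covariance matrix of all readings, and $\mathrm{Var}(y\mid S)$ for the variance of $X(y)$ given the readings in $S$.

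**Data Consumers:** Query $t$ consists of a finitely supported probability distribution $p_t$ on $\Theta$ and a threshold $\epsilon_t$. Its error under $S$ is

$$\mathrm{err}_t(S)=\sum_y p_t(y)\,\mathrm{Var}(y\mid S).$$

A set $T$ *satisfies* the query if $\mathrm{err}_t(T)\le\epsilon_t$. Uniform distributions give the accuracy requirements of [1].

### 2.2 Problem Formulation

Fix $\eta\in(0,1]$. The vendor maintains a growing set $S$. After seeing query $t$, and before seeing the next, it must ensure $\mathrm{err}_t(S)\le(1+\eta)\epsilon_t$.

**Definition 1.** *A mechanism is $\Gamma$-competitive if, for every query sequence and every $T$ satisfying all its queries, the expected final cost $c(S)$ is at most $\Gamma c(T)$.*

**Precision Bound:** The vendor knows a number $\Lambda\ge\max(m,8/\eta)$ such that

1. distinct providers are at distance at least $1/\Lambda$;
2. $\Sigma\succeq I/\Lambda$;
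3. every threshold is at least $1/\Lambda$.

The second condition holds, for example, if every $\sigma_i^2\ge1/\Lambda$. Thus $\log\Lambda$ measures the number of digits of precision in the instance.

In Sections 3 and 4 we assume (1) and the precision bound. The constants $C$, and those hidden in $O(\cdot)$, depend only on $d$.

## 3 Online Recruitment

### 3.1 Design Rationale

Within a cube, the field splits into a coarse part and a fine part. The coarse part has few effective degrees of freedom. Hence a set only slightly more expensive than $b$ can learn nearly as much about it as any team of cost $b$. This set is the package.

The fine part has many degrees of freedom, and providers in overlapping cubes share it. To separate the cubes, we cut the competitor's kriging weights with a smooth partition of unity $\{\phi_j\}$. We charge the $j$th piece for its fine part at a rate close to $1/\phi_j$. With this rate, the Cauchy–Schwarz inequality bounds all cross terms, and is nearly tight for the competitor's own pieces. Each piece can therefore be replaced separately.

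### 3.2 Packages

**Features.** Let $g_\ell(u)=(2/\pi)^{d/4}\ell^{-d/2}e^{-|u|^2/\ell^2}$, so that

$$\int g_\ell(u-x)\,g_\ell(u-x')\,du=e^{-|x-x'|^2/(2\ell^2)}.$$

Let $\Omega$ consist of the pairs $(u,\ell)\in\mathbb R^d\times(0,\infty)$, with measure $du\,w(d\ell)$, together with one unit atom $(a_i,0)$ for each provider. A function on $\mathbb R^d$ acts on $\Omega$ through the coordinate $u$.

In $L^2(\Omega)$, represent $X(y)$ by the function $v_y$ that equals $g_\ell(u-y)$ on the continuous part and zero on the atoms. Represent $x_i$ by $v_{a_i}$ plus $\sigma_i$ times the indicator of atom $i$. For $\lambda\in\mathbb R^m$, let $F\lambda$ represent $\sum_i\lambda_ix_i$. Inner products equal covariances, so

$$\mathrm{Var}(y\mid S)=\min_{\operatorname{supp}\lambda\subseteq S}\|v_y-F\lambda\|^2 .$$

**Parameters.** Set

$$h=\lceil\log_2(14\sqrt d\,\Lambda)\rceil,\qquad \alpha=\frac{\eta}{42h},\qquad \tau=\frac{\alpha^2}{\Lambda^{3}},$$

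$$\beta=C_1\sqrt{\log\Lambda},\qquad\theta=c_1\,\eta^{3/2}(\log\Lambda)^{-5/2}.$$

We take $C_1$ sufficiently large and then $c_1$ sufficiently small, both depending only on $d$. In particular, $\theta\le\beta^{-5}$.

**Cubes and cutoffs.** We use the half-open dyadic subcubes $Q$ of $\Theta$ at levels $1,\dots,h$. Let $r_Q$ be the side of $Q$, and $z_Q$ its center. Let $\mathbb A_Q$ be the set of providers in the closed concentric cube of side $13r_Q$. A provider belongs to at most $14^d$ sets $\mathbb A_Q$ per level. At level $h$, each $\mathbb A_Q$ has at most one member.

Fix $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $[-2,2]^d$, vanishes outside $[-3,3]^d$, and has Fourier transform bounded by $Ce^{-\sqrt{|\zeta|}}$. Any Gevrey cutoff of order $3/2$ will do, such as a product of the usual smooth steps built from $e^{-1/t^2}$. Define

$$\psi_Q(x)=\chi\big((x-z_Q)/r_Q\big),\qquad \phi_Q=\psi_{\mathrm{parent}(Q)}-\psi_Q,$$

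where $\Theta$ is the parent of the level-one cubes.

The parent's cutoff equals 1 on the support of $\psi_Q$. Hence $0\le\phi_Q\le1$, and $\phi_Q=0$ on $Q$. Both $\phi_Q$ and $\psi_Q$ vanish at providers outside $\mathbb A_Q$.

The *path* of $y\in\Theta$ is the sequence $Q_1\supset\dots\supset Q_h$ of cubes containing it. Along a path,

$$\psi_{Q_h}+\sum_{j=1}^h\phi_{Q_j}=\psi_\Theta\le1,\qquad\text{with equality on }\Theta.\tag{2}$$

**Local objective.** The fine features of $Q$ are $\Omega_Q=\{\ell\le\theta r_Q\}$, which includes the atoms. For $\lambda$ supported on $\mathbb A_Q$, put

$$E_Q(\lambda)=\int_{\Omega_Q}\frac{|F\lambda|^2}{\phi_Q+\alpha}+\tau|\lambda|^2,\qquad L_Q\lambda=\mathbf 1_{\Omega\setminus\Omega_Q}\,F\lambda .$$

For $B\subseteq\mathbb A_Q$, let $E_B$ be the matrix of $E_Q$ on vectors supported in $B$, and let $L_B$ be the restriction of $L_Q$ to such vectors. On the finite-dimensional range of $L_Q$, define

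$$M_B=\tau I+L_BE_B^{-1}L_B^*,\qquad f_Q(B)=\log\det(M_B/\tau).$$

Completing the square gives

$$\langle z,M_B^{-1}z\rangle=\min_{\operatorname{supp}\lambda\subseteq B}\ \Big(E_Q(\lambda)+\tau^{-1}\|L_Q\lambda-z\|^2\Big).\tag{3}$$

In particular, $M_B$ increases with $B$ in the positive semidefinite order.

> **Algorithm 1: Package $R(Q,b)$**
>
> 1. If $Q$ is at level $h$, return the providers of $\mathbb A_Q$ that cost at most $b$.
> 2. Set $R\leftarrow\emptyset$.
> 3. While some nonempty $B\subseteq\mathbb A_Q\setminus R$ has $c(B)\le b$ and
> $$f_Q(R\cup B)-f_Q(R)\ge \frac{c(B)}{b}\log(1+\alpha),$$
> set $R\leftarrow R\cup B$.
> 4. Return $R$.

**Lemma 1.** *There is $N=O(\eta^{-3d-1}\log^{5d+2}\Lambda)$ such that, for all $Q$ and $b>0$:*

*(a) $c(R(Q,b))\le Nb$.*

*(b) If $\lambda$ is supported on a set $B\subseteq\mathbb A_Q$ with $c(B)\le b$, then some $\lambda'$ supported on $R(Q,b)$ satisfies*

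$$E_Q(\lambda')+\tau^{-1}\|L_Q(\lambda'-\lambda)\|^2\le(1+\alpha)E_Q(\lambda).$$

*Proof.* At level $h$ both claims are immediate, with $\lambda'=\lambda$. Consider any other cube.

(a) Summing the inequality in Step 3 gives $c(R)\le b\,f_Q(\mathbb A_Q)/\log(1+\alpha)$. Since $E_Q(\lambda)\ge\tau|\lambda|^2$,

$$f_Q(\mathbb A_Q)\le\log\det\big(I+\tau^{-2}L_Q^*L_Q\big).$$

The $(i,i')$ entry of $L_Q^*L_Q$ is $\int_{\ell>\theta r_Q}e^{-t}\,w(d\ell)$, where

$$t=\frac{|a_i-a_{i'}|^2}{2\ell^2}\le t_0:=85\,d\,\theta^{-2}.$$

Replace $e^{-t}$ by its Taylor polynomial of degree $n=\lceil 2et_0\rceil$. Each entry changes by at most $t_0^{n+1}/(n+1)!\le2^{-n}$. The new entries are given by a polynomial of degree at most $2n$ in $a_i$, so the new matrix has rank $O(n^d)$.

Our choice of $\theta$ gives $m2^{-n}\le\tau^2/m$. Thus all but $O(n^d)$ eigenvalues of $L_Q^*L_Q$ are at most $\tau^2/m$, and the others are at most $m$. It follows that

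$$f_Q(\mathbb A_Q)\le O(n^d)\log(1+m\tau^{-2})+1=O(\eta^{-3d}\log^{5d+1}\Lambda).$$

Dividing by $\log(1+\alpha)$ proves (a).

(b) At termination, $f_Q(R\cup B)-f_Q(R)\le\log(1+\alpha)$. The eigenvalues of $M_R^{-1}M_{R\cup B}$ are all at least 1, and their product is at most $1+\alpha$. Hence $M_B\preceq M_{R\cup B}\preceq(1+\alpha)M_R$, and so $M_R^{-1}\preceq(1+\alpha)M_B^{-1}$. Now apply (3) to both $R$ and $B$, with $z=L_Q\lambda$. □

### 3.3 The Online Mechanism

HIRE keeps a budget $b_Q$ for each cube. While the current query is unmet, it raises each budget in proportion to the share of the error that lies in that cube.

> **Algorithm 2: HIRE**
>
> Initially $S=\emptyset$ and every $b_Q=0$. On query $t$, while $\mathrm{err}_t(S)>(1+\eta)\epsilon_t$:
>
> 1. Raise every $b_Q$ continuously at rate $\sum_{y\in Q}p_t(y)\mathrm{Var}(y\mid S)\,/\,\mathrm{err}_t(S)$.
> 2. Whenever some $b_Q$ reaches a value $2^k$ with $k\in\mathbb Z$, add $R(Q,2^k)$ to $S$.

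Packages with $2^k<\min_ic_i$ are empty and can be ignored. The rates are constant between purchases. We call the time spent in the loop *clock time*.

### 3.4 Analysis

We first show that a cutoff almost commutes with the fine features. For a finitely supported signed measure $\rho$, let $G_\ell\rho=\rho*g_\ell$, and let $\|\rho\|_1$ be the total variation norm.

**Lemma 2.** *If $0<\ell\le\theta r_Q$, then*

$$\|G_\ell(\phi_Q\rho)-\phi_QG_\ell\rho\|_2\le\tfrac12\alpha^{3/2}\Big(\|G_\ell\rho\|_2+\frac{\|\rho\|_1}{2\Lambda^2}\Big).$$

*Proof.* Write $r=r_Q$, $e_\zeta(x)=e^{i\zeta\cdot x}$ and $\phi_Q=\int e_\zeta\,\tilde\phi(\zeta)\,d\zeta$. The decay of the Fourier transform of $\chi$ gives

$$\int(1+r|\zeta|)\,|\tilde\phi|\le C,\qquad\int_{r|\zeta|>\beta^4}|\tilde\phi|\le Ce^{-\beta^2/2}.\tag{4}$$

Let $\Delta_\zeta=\|G_\ell(e_\zeta\rho)-e_\zeta G_\ell\rho\|_2$. Since $\|g_\ell\|_2=1$, we always have $\Delta_\zeta\le2\|\rho\|_1$.

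Put $\hat\rho(\xi)=\int e^{-i\xi\cdot x}\rho(dx)$, and let $\hat g_\ell$ be the unitary Fourier transform of $g_\ell$. By Plancherel's theorem,

$$\Delta_\zeta^2=\int|\hat\rho(\xi)|^2\,|\hat g_\ell(\xi+\zeta)-\hat g_\ell(\xi)|^2\,d\xi .$$

Here $\hat g_\ell(\xi)$ is proportional to $e^{-\ell^2|\xi|^2/4}$, and $\hat g_\ell^{\,2}$ is the density of $\mathcal N(0,\ell^{-2}I)$.

Suppose $r|\zeta|\le\beta^4$, so that $\beta\ell|\zeta|\le1$. On the region $\ell|\xi|\le\beta$,

$$\Big|\frac{\hat g_\ell(\xi+\zeta)}{\hat g_\ell(\xi)}-1\Big|=\Big|e^{-\ell^2(2\xi\cdot\zeta+|\zeta|^2)/4}-1\Big|\le2\beta\ell|\zeta|.$$

On the complement, $|\hat\rho|\le\|\rho\|_1$, and both Gaussians have $L^2$ norm at most $Ce^{-\beta^2/8}$. Therefore

$$\Delta_\zeta\le2\beta\theta r|\zeta|\,\|G_\ell\rho\|_2+Ce^{-\beta^2/8}\|\rho\|_1 .$$

By Minkowski's inequality and (4), the left side of the lemma is at most

$$\int\Delta_\zeta\,|\tilde\phi(\zeta)|\,d\zeta\le C\beta\theta\,\|G_\ell\rho\|_2+Ce^{-\beta^2/8}\|\rho\|_1 .$$

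We have $h=O(\log\Lambda)$ and $1/\alpha=O(\Lambda^2)$. So a large $C_1$ makes the second coefficient at most $\alpha^{3/2}/(4\Lambda^2)$, and a small $c_1$ then makes the first at most $\alpha^{3/2}/2$. □

We can now replace an arbitrary team by packages.

**Theorem 1.** *Assume (1) and the precision bound. Let $S,T\subseteq\mathbb A$, and let $y\in\Theta$ have path $Q_1,\dots,Q_h$. Suppose that, for every $j$ with $T\cap\mathbb A_{Q_j}\neq\emptyset$, the set $S$ contains $R(Q_j,b)$ for some $b\ge c(T\cap\mathbb A_{Q_j})$. Then*

$$\mathrm{Var}(y\mid S)\le(1+\eta/3)\big(\mathrm{Var}(y\mid T)+\Lambda^{-2}\big).$$

*Proof.* We abbreviate the subscript $Q_j$ to $j$. Let $\lambda$ be the kriging weights of $T$ for $y$, and put

$$e=v_y-F\lambda,\qquad \bar\epsilon=\|e\|^2+\Lambda^{-2}.$$

Since $F\lambda$ is a projection of the unit vector $v_y$, we have $\lambda^\top\Sigma\lambda\le1$. Thus $|\lambda|^2\le\Lambda$, and the measure $\rho=\delta_y-\sum_i\lambda_i\delta_{a_i}$ has $\|\rho\|_1\le1+\sqrt{m\Lambda}\le2\Lambda$.

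*Step 1: Cut the weights.* Let $\lambda^j$ have coordinates $\phi_j(a_i)\lambda_i$, and let $\lambda^0$ have coordinates $\psi_h(a_i)\lambda_i$. By (2), $\lambda=\lambda^0+\sum_{j=1}^h\lambda^j$. The vector $\lambda^0$ is supported on $T\cap\mathbb A_h$, which lies in $S$ by the rule for level $h$.

For $j\ge1$, define

$$D_j=\mathbf 1_{\Omega_j}\,(F\lambda^j+\phi_je).$$

This function vanishes on the atoms. On the continuous part, $e=G_\ell\rho$, and $F\lambda^j=-G_\ell(\phi_j\rho)$ because $\phi_j(y)=0$. Integrating Lemma 2 over $\ell$ in $L^2(w)$ gives

$$\|D_j\|\le\tfrac12\alpha^{3/2}\big(\|e\|+\Lambda^{-1}\big)\le\alpha^{3/2}\sqrt{\bar\epsilon}.\tag{5}$$

*Step 2: Replace each piece.* Let $s_j^2=\int_{\Omega_j}\phi_j|e|^2$, which is at most $\bar\epsilon$. On $\Omega_j$ we have $F\lambda^j=-\phi_je+D_j$. Using (5) and $\tau|\lambda^j|^2\le\alpha^2\bar\epsilon$, we get

$$E_j(\lambda^j)^{1/2}\le s_j+\frac{\|D_j\|}{\sqrt\alpha}+\sqrt\tau\,|\lambda^j|\le s_j+2\alpha\sqrt{\bar\epsilon}.$$

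The vector $\lambda^j$ is supported on $T\cap\mathbb A_j$. If this set is empty, take $\mu^j=0$. Otherwise apply Lemma 1(b). In both cases we obtain $\mu^j$, supported on $S\cap\mathbb A_j$, with

$$E_j(\mu^j)+\tau^{-1}\|L_j(\mu^j-\lambda^j)\|^2\le(1+\alpha)\big(s_j+2\alpha\sqrt{\bar\epsilon}\big)^2\le s_j^2+6\alpha\bar\epsilon.\tag{6}$$

In particular,

$$\|L_j(\mu^j-\lambda^j)\|\le\sqrt{2\tau\bar\epsilon}\le\alpha\sqrt{\bar\epsilon}.\tag{7}$$

*Step 3: Reassemble.* The vector $\lambda^0+\sum_j\mu^j$ is supported on $S$. Its residual is

$$e'=e+\sum_j(F\lambda^j-F\mu^j).$$

Put $\Phi=\sum_j\mathbf 1_{\Omega_j}\phi_j$, which lies in $[0,1]$ by (2). Splitting the $j$th summand over $\Omega_j$ and its complement gives

$$e'=e_0+\sum_j\big(D_j+L_j(\lambda^j-\mu^j)\big),\qquad e_0=(1-\Phi)e-\sum_j\mathbf 1_{\Omega_j}F\mu^j .$$

By (5) and (7), $\|e'-e_0\|\le2h\alpha\sqrt{\bar\epsilon}$.

At each point of $\Omega$, apply the Cauchy–Schwarz inequality with weights $1-\Phi$ and $\mathbf 1_{\Omega_j}(\phi_j+\alpha)$. These weights sum to at most $1+h\alpha$, so

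$$|e_0|^2\le(1+h\alpha)\Big((1-\Phi)|e|^2+\sum_j\mathbf 1_{\Omega_j}\frac{|F\mu^j|^2}{\phi_j+\alpha}\Big).$$

Integrate, and use (6) together with $\int\Phi|e|^2=\sum_js_j^2$:

$$\|e_0\|^2\le(1+h\alpha)\Big(\|e\|^2-\sum_js_j^2+\sum_j(s_j^2+6\alpha\bar\epsilon)\Big)\le(1+h\alpha)(1+6h\alpha)\,\bar\epsilon .$$

Consequently $\|e'\|\le(1+6h\alpha)\sqrt{\bar\epsilon}=(1+\eta/7)\sqrt{\bar\epsilon}$. Since $(1+\eta/7)^2\le1+\eta/3$, the theorem follows. □

**Theorem 2.** *Assume (1) and the precision bound. On every sequence of satisfiable queries, HIRE meets each threshold up to a factor $1+\eta$. It is $\Gamma$-competitive, where*

$$\Gamma=16\cdot14^d\,h^2N/\eta=O\big(\eta^{-3d-2}\log^{5d+4}\Lambda\big).$$

*Proof.* The rates at each level sum to 1, so $\sum_Qb_Q$ is $h$ times the clock time. By Lemma 1(a), the packages bought for $Q$ cost at most $2Nb_Q$. Hence

$$c(S)\le2Nh\cdot(\text{clock time}).\tag{8}$$

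Fix any $T\subseteq\mathbb A$. Call $Q$ *underfunded* if $b_Q<2c(T\cap\mathbb A_Q)$, and call $y$ *deficient* if its path contains an underfunded cube. If $y$ is not deficient, Theorem 1 applies to it, because every interval $[x,2x]$ contains a power of two.

Suppose the clock is running on a query $t$ that $T$ satisfies. We have $\Lambda^{-2}\le\eta\epsilon_t/8$. So the locations that are not deficient contribute at most

$$(1+\eta/3)(\epsilon_t+\Lambda^{-2})\le(1+\eta/2)\epsilon_t$$

to $\mathrm{err}_t(S)$. The error exceeds $(1+\eta)\epsilon_t$, so deficient locations carry at least an $\eta/4$ share of it.

Each deficient location adds its share to the rate of some underfunded cube. The potential

$$\Psi=\sum_Q\min\{b_Q,\ 2c(T\cap\mathbb A_Q)\}$$

therefore grows at rate at least $\eta/4$. It never decreases, and it is at most $2\cdot14^dh\,c(T)$. Thus

$$\text{clock time on queries that }T\text{ satisfies}\ \le\ 8\cdot14^d\,h\,c(T)/\eta .\tag{9}$$

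If $T$ satisfies every query, then (9) shows that every loop terminates, and (8) gives $c(S)\le\Gamma c(T)$. □

## 4 Adaptation to Running Time and Profit

### 4.1 The Gaussian Kernel

In general, Step 3 of Algorithm 1 searches over exponentially many sets. For the kernel used in the experiments of [1], single providers suffice.

**Theorem 3.** *For the Gaussian kernel of any length scale, HIRE can be implemented with a number of real arithmetic operations and elementary function evaluations that is polynomial in $m$, $\log\Lambda$, $\log(\max_ic_i/\min_ic_i)$ and the total size of the queries.*

*Proof.* Let $w$ be concentrated at $\ell_0$, and let $Q$ be at a level below $h$. If $\ell_0\le\theta r_Q$, then $L_Q=0$ and the packages of $Q$ are empty.

Otherwise $\Omega_Q$ consists of the atoms, up to a null set. So $E_Q$ is diagonal, with entries $\sigma_i^2/(\phi_Q(a_i)+\alpha)+\tau$. Then $M_B$ is $\tau I$ plus one positive semidefinite term for each $i\in B$, and $f_Q$ is submodular. If a set $B$ passes the test in Step 3, one of its members therefore passes it alone. The test is computable from the identity

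$$f_Q(B)=\log\det(I+\tau^{-1}E_B^{-1}K_B),$$

where $K_B$ is the kernel matrix of $B$.

Only $O(mh)$ cubes have $\mathbb A_Q\neq\emptyset$. By (9), each passes $O(\log\Lambda+\log(\max_i c_i/\min_i c_i))$ powers of two above $\min_ic_i$. The continuous process can be simulated by jumping from one such event to the next. □

Applied to a single query, this also gives a polynomial-time bicriteria approximation for the basic reward minimization problem of [1], without its submodularity assumption.

### 4.2 Profit

Suppose consumer $t$ has accepted a price $\pi_t\ge0$, set by any pricing rule, and pays it only if served. The vendor may now decline queries, and queries need not be satisfiable. Fix $\gamma\in(0,1]$. Run Algorithm 2 on query $t$ for clock time at most $\gamma\pi_t/(2Nh)$, and decline the query if it is still unmet.

**Theorem 4.** *Assume (1) and the precision bound. For every $T\subseteq\mathbb A$, let $\mathcal T$ be the set of queries that $T$ satisfies. The revenue minus the recruitment cost is at least*

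$$\sum_{t\in\mathcal T}\pi_t-\gamma\sum_{t\notin\mathcal T}\pi_t-(1+1/\gamma)\,\Gamma\,c(T).$$

*Proof.* The proofs of (8) and (9) are unchanged. They bound the cost by $\Gamma c(T)+\gamma\sum_{t\notin\mathcal T}\pi_t$. A declined query has price exactly $2Nh/\gamma$ times its clock time. By (9), the declined queries in $\mathcal T$ have total price at most $\Gamma c(T)/\gamma$. □

## 5 Lower Bounds

Both bounds use unit costs and single-location queries, and hold for every $\eta\le1$. By Yao's principle, it suffices to consider a deterministic mechanism on a random input.

### 5.1 Fields on a Line

**Theorem 5.** *For $K(x,x')=e^{-|x-x'|}$ and $d=1$, every randomized mechanism has competitive ratio $\Omega(\log\Lambda)$.*

*Proof.* Starting from $[0,1]$, repeatedly keep the first and last twentieth of every interval, for $n$ levels. Put a provider with noise variance $20^{-n}$ at the left end of each final interval. Choose one provider uniformly at random, and let $I_t$ be its interval at level $t$.

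For $t=1,\dots,n$, query the left end of $I_t$ with threshold $3\cdot20^{-t}$. The precision bound holds with $\Lambda=20^n$ for large $n$. The chosen provider satisfies every query, since its reading has squared error at most $2\cdot20^{-t}+20^{-n}$.

Providers outside $I_t$ are at distance at least $18\cdot20^{-t}$ from the query. By the Markov property, they leave variance at least $\tanh(18\cdot20^{-t})\ge9\cdot20^{-t}$, which exceeds twice the threshold. So after query $t$ the mechanism holds a provider in $I_t$.

For $t<n$, that provider lies in $I_t\setminus I_{t+1}$ with probability $1/2$. These sets are disjoint, so the expected cost is at least $(n-1)/2$. □

### 5.2 Arbitrary Covariances

We now drop (1), and allow any joint Gaussian law for the readings and the queried variables.

**Theorem 6.** *For infinitely many $m$, there is a Gaussian model with $m$ providers in which every randomized mechanism has competitive ratio $2^{\Omega(\sqrt{\log m})}$. The eigenvalues of $\Sigma$ lie in $[m^{-O(1)},m^{O(1)}]$, every queried variable has variance 1, and every threshold is $1/10$.*

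*Proof.* Let $n$ be large, and put

$$q=4^n,\qquad k=q^n,\qquad B=2^nq^n,\qquad m=2Bkq,\qquad M=3m.$$

Then $\log m=\Theta(n^2)$. An *item* is a pair $(z',b)\in\mathbb F_q^n\times\mathbb F_q$, and each item will have $2B$ providers. Each point of $\mathbb F_q^n$ lies on $\nu=(k-1)/(q-1)$ lines. All primitive Gaussian variables below are independent.

*Targets and shares.* For $z\in\{0,1\}^n$, a line $l\ni z$ and $a\in\mathbb F_q$, take a standard normal $u_{z,l,a}$. The targets are

$$Y_{z,a}=\nu^{-1/2}\sum_{l\ni z}u_{z,l,a}.$$

For each $z$, $l$ and polynomial $g$ of degree at most $n$ on $l$, take fresh variables $p_{z'}\sim\mathcal N(0,M)$ for $z'\in l\setminus\{z\}$, with average $\bar p$. Give item $(z',g(z'))$ the *share*

$$\frac{u_{z,l,g(z)}}{q-1}+p_{z'}-\bar p.$$

These $q-1$ shares sum to $u_{z,l,g(z)}$. Each item receives at most $B$ shares, which we pad with zeros to a vector $s\in\mathbb R^B$.

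*Providers.* By the restricted isometry property of random matrices [5], there are an absolute constant $c_0>0$ and a $2B\times B$ matrix $V$ such that any at most $c_0B$ of its rows have all singular values in $[1/2,2]$. Let $U$ have $B$ orthonormal columns, all orthogonal to the range of $V$.

The providers of an item hold the coordinates of $Us+Vp'$, where $p'\sim\mathcal N(0,MI)$ is fresh for that item. Each reading also has noise of variance $1/M$. The eigenvalue bounds on $\Sigma$ follow.

*Input.* Choose a uniformly random multilinear polynomial $P$ on $\mathbb F_q^n$. Query $Y_{z,P(z)}$ for each $z\in\{0,1\}^n$ in turn. The values $P(z)$ at these points are independent and uniform.

Recruiting all providers of the items $(z',P(z'))$ costs $2Bk$. Applying $U^\top$ recovers their shares, with independent errors of variance $1/M$. Since $P$ has degree at most $n$ on each line, every queried target is then estimated with variance at most $q/M\le1/10$.

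*What the mechanism must hold.* Call an item *open* if more than $c_0B$ of its providers are recruited. For a query $Y_{z,a}$, call a line $l\ni z$ *complete* if some $g$ with $g(z)=a$ has all its items $(z',g(z'))$, $z'\in l\setminus\{z\}$, open. We claim that at least half the lines must be complete.

Suppose instead that $J>\nu/2$ lines are incomplete. Shift the primitive variables as follows.

- Add 1 to $u_{z,l,a}$ for each incomplete $l$.
- For each such $l$ and each $g$ with $g(z)=a$, add 1 to one $p_{z'}$ whose item is not open. Of these $q-1$ shares, only the one in that item then changes, and it changes by 1.
- In each item that is not open, shift $p'$ so that its recruited readings stay unchanged. By the choice of $V$, this needs at most twice the norm of the change in $s$.

No recruited reading changes, while the target changes by $J/\sqrt\nu$. There are at most $m/2$ shares, so in standardized coordinates the shift has squared norm at most $J+(m/2+2m)/M\le J+1$. The posterior variance is therefore at least

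$$\frac{J^2}{\nu(J+1)}\ge\frac14>\frac2{10}.$$

This proves the claim.

*Counting.* Put $L=2^n$. Suppose at most $Lk$ items are open before the query at $z$, and call them *old*. Call a value $a$ *cheap* if opening fewer than $k/10$ further items can complete half the lines for $Y_{z,a}$. We show that at most $512L$ values are cheap.

In what follows, count only items on $l\setminus\{z\}$; these sets are disjoint for different lines through $z$. Call a line *light* if it has at most $16L(q-1)$ old items. At most $\nu/8$ lines are not light. Call a polynomial on a line *half-old* if at least $(q-1)/2$ of its items are old.

Two distinct polynomials share at most $n$ items. For large $n$, any $j=64L+1$ half-old polynomials would therefore cover at least

$$j(q-1)/2-nj^2/2>16L(q-1)$$

old items. So a light line has at most $64L$ half-old polynomials.

Fewer than $k/10$ new items can put more than $(q-1)/2$ items on at most $\nu/4$ lines. A cheap value $a$ thus requires at least $\nu/2-\nu/4-\nu/8=\nu/8$ light lines that carry a half-old polynomial with $g(z)=a$. There are at most $64L\nu$ half-old polynomials on light lines. Hence at most $512L\le q/2$ values are cheap.

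At each query, then, either more than $Lk$ items are already open, or the mechanism opens at least $k/10$ new ones with probability at least $1/2$. Over the $2^n$ queries it opens at least $2^nk/20$ items in expectation. Each costs more than $c_0B$, so the ratio is at least $c_02^n/40$. □

## 6 Related Work

**Data Marketplace:** The market model and the accuracy criterion are those of Zheng et al. [1]. Work on arbitrage-free pricing, from Koutris et al. [6] to Wu et al. [7], concerns the consumer side. We make no claim about arbitrage or the division of revenue.

**Sensor Selection:** Das and Kempe [2] showed that variance reduction is submodular when there are no suppressor variables. They later bounded the greedy algorithm through the submodularity ratio [3]. Krause, Singh and Guestrin [8] optimize mutual information instead. Greedy conditional selection is used for local kriging and sparse Cholesky factors [9], [10]. Jakkala et al. [11] certify each location with a single sensor, which gives a set cover problem; our benchmark may combine any number of sensors. All these selection problems are offline. For general covariances, even offline bicriteria approximation is hard [12].

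**Online Covering:** Polylogarithmic ratios are known for set cover [13], submodular cover [14] and fractional semidefinite covering [15]. Our constraints are integral and not submodular, and Theorem 6 shows that without geometry they admit no such ratio. Raising every budget on which an unmet constraint depends is the idea of Koufogiannakis and Young [16]. Theorem 5 adapts the binary-search adversary for hitting intervals [17].

**Techniques:** Packages are related to the composable core-sets of Indyk et al. [18]. Their cost is bounded by an information-gain argument, as in [19], and by low-rank expansions of the Gaussian kernel, as in [20]. Lemma 2 is a commutator estimate in the spirit of IMS localization [21]. Theorem 6 combines list decoding along lines [22] with a real-valued form of ramp secret sharing [23].

## 7 Conclusion

For scale mixtures of Gaussian kernels in fixed dimension, providers can be recruited online at a cost within a factor polylogarithmic in $\Lambda$ of the offline optimum, for any fixed accuracy slack. The main tool is a replacement theorem that allows one budget per quadtree cube to represent any competing team. A logarithmic loss is unavoidable, and arbitrary covariances force a loss that exceeds every polylogarithm. Three questions remain open: the correct power of $\log\Lambda$, an efficient construction of packages for every kernel of the form (1), and the ratio achievable without slack.
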